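# A Short Proof of Kwok's Two-subdomain Convergence Theorem for Parabolic Optimal Control

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Optimal control problems for parabolic equations couple all instants of time, and one way of solving them in parallel is to split the time horizon. We study such a splitting for a system that has been discretized in space,

$$\partial_t \mathbf y + A\mathbf y = \mathbf u + \mathbf f \quad\text{on } (0,T), \qquad \mathbf y(0)=\mathbf y_0, \tag{1}$$

where $A$ is a real $n\times n$ matrix with symmetric part $H=\frac12(A+A^\top)$. The problem is parabolic when $H$ is positive semidefinite; $A$ itself need not be symmetric or diagonalizable. The control $\mathbf u$ is chosen to minimize

$$F(\mathbf u)=\frac12\int_0^T\|\mathbf u\|^2\,dt+\frac{\alpha_1}{2}\int_0^T\|\mathbf y-\hat{\mathbf y}\|^2\,dt . \tag{2}$$

Here $\mathbf f$ and $\hat{\mathbf y}$ are square integrable, the norm is Euclidean, and $\alpha_1=a^2$ with $a>0$. Control and observation are thus distributed, and there is no target state. In the notation of [11], this is the case $B=C=I$, $\alpha_2=0$. The unique optimal control is $\mathbf u=\boldsymbol\lambda$, where the adjoint state solves

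$$\partial_t\boldsymbol\lambda-A^\top\boldsymbol\lambda=a^2(\mathbf y-\hat{\mathbf y}),\qquad \boldsymbol\lambda(T)=0. \tag{3}$$

Time-domain decompositions of optimality systems have been based on multiple shooting [9], on overlapping sub-intervals [2], and on Robin interface conditions [12, 6]. We consider the optimized Schwarz method of Gander and Kwok [6], for which two kinds of analysis are available. The first diagonalizes $A$ and solves the resulting scalar problems explicitly. This is done in [6] for symmetric $A$, and later work on related iterations also relies on diagonalizing $A$ [7, 8, 14].

The second is due to Kwok [11], who adapted the energy method of Lions [13]. His main result [11, Theorem 3] concerns two subdomains and any $A$ with positive semidefinite $H$. It identifies the Robin parameters that minimize his two-step contraction factor, and shows that the minimum is $3-2\sqrt2$. His proof is the only one we know for non-symmetric $A$. It rewrites the subdomain problems in new variables involving four auxiliary parameters, matches the boundary terms with Robin traces, solves the resulting compatibility relations, and optimizes over the auxiliary parameters. A minimization over the two Robin parameters then remains, whose details are not given.

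We prove this theorem without auxiliary parameters or compatibility relations. At the interface, state and adjoint are related by a *symmetric* matrix, whatever $A$ is. Completing a square bounds its eigenvalues, the contraction factor can then be read off, and two inequalities settle the minimization. The whole proof is in Section 2. Section 3 shows that the other two-subdomain results for distributed control [11, Theorems 1 and 2] follow from the same matrices, and Section 4 shows that the factor is sharp. We do not treat the extensions to many subdomains or to partial control and observation, which are announced without proof in [11].

The tools are classical. The interface matrices are the Riccati matrices of linear-quadratic control [10, 16], which also enter the analysis of an overlapping Schwarz scheme in [17]; we will not need the Riccati equation. Viewing a Robin–Robin method as a Peaceman–Rachford iteration [15] for interface operators is well known for elliptic problems [1, 3, 4], as is choosing its parameters by a min-max problem [5]. Our contribution is to combine these tools into a short proof of Kwok's theorem.

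## 2 The Optimized Schwarz Method in Time

Fix $\beta\in(0,T)$, and let $I_1=(0,\beta)$ and $I_2=(\beta,T)$. Given parameters $p,q$ and initial traces $\mathbf g^0,\mathbf h^0$, the method of [6, 11] repeats two steps for $k=1,2,\dots$

1. On $I_j$, $j=1,2$, solve

$$\partial_t\mathbf y_j^k+A\mathbf y_j^k=\boldsymbol\lambda_j^k+\mathbf f,\qquad \partial_t\boldsymbol\lambda_j^k-A^\top\boldsymbol\lambda_j^k=a^2(\mathbf y_j^k-\hat{\mathbf y}), \tag{4}$$

$$\mathbf y_1^k(0)=\mathbf y_0,\qquad \boldsymbol\lambda_1^k(\beta)+p\,\mathbf y_1^k(\beta)=\mathbf h^{k-1}, \tag{5}$$

$$\boldsymbol\lambda_2^k(T)=0,\qquad \mathbf y_2^k(\beta)-q\,\boldsymbol\lambda_2^k(\beta)=\mathbf g^{k-1}. \tag{6}$$

2. Set

$$\mathbf g^k=\mathbf y_1^k(\beta)-q\,\boldsymbol\lambda_1^k(\beta),\qquad \mathbf h^k=\boldsymbol\lambda_2^k(\beta)+p\,\mathbf y_2^k(\beta). \tag{7}$$

We subtract the exact solution and its traces, so that from now on $\mathbf y_j^k,\boldsymbol\lambda_j^k,\mathbf g^k,\mathbf h^k$ denote *errors*. They satisfy (4)–(7) with $\mathbf f$, $\hat{\mathbf y}$ and $\mathbf y_0$ equal to zero. We say that the method *converges* if $\mathbf y_j^k$ and $\boldsymbol\lambda_j^k$ tend to zero uniformly on $I_j$ for $j=1,2$.

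### 2.1 Interface Matrices

On each subdomain, the errors solve

$$\partial_t\mathbf y=-A\mathbf y+\boldsymbol\lambda,\qquad \partial_t\boldsymbol\lambda=A^\top\boldsymbol\lambda+a^2\mathbf y. \tag{8}$$

Let $V_1$ be the space of solutions on $[0,\beta]$ with $\mathbf y(0)=0$, and $V_2$ the space of solutions on $[\beta,T]$ with $\boldsymbol\lambda(T)=0$.

**Lemma 1.** *The maps $(\mathbf y,\boldsymbol\lambda)\mapsto\boldsymbol\lambda(\beta)$ on $V_1$ and $(\mathbf y,\boldsymbol\lambda)\mapsto\mathbf y(\beta)$ on $V_2$ are isomorphisms onto $\mathbb R^n$, and there are symmetric positive definite matrices $P,Q$ such that*

$$\mathbf y(\beta)=P\boldsymbol\lambda(\beta)\ \text{ on } V_1,\qquad \boldsymbol\lambda(\beta)=-Q\,\mathbf y(\beta)\ \text{ on } V_2 .$$

*If $H$ is positive semidefinite, then the eigenvalues of $P$ lie in $(0,1/a)$ and those of $Q$ lie in $(0,a)$.*

*Proof.* The space $V_1$ is parametrized by $\boldsymbol\lambda(0)$, so it has dimension $n$. For two of its elements $(\mathbf y,\boldsymbol\lambda)$ and $(\tilde{\mathbf y},\tilde{\boldsymbol\lambda})$, the terms containing $A$ cancel in $\partial_t(\mathbf y^\top\tilde{\boldsymbol\lambda})$. Hence

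$$\mathbf y(\beta)^\top\tilde{\boldsymbol\lambda}(\beta)=\int_0^\beta\big(\boldsymbol\lambda^\top\tilde{\boldsymbol\lambda}+a^2\,\mathbf y^\top\tilde{\mathbf y}\big)\,dt . \tag{9}$$

The right-hand side is an inner product on $V_1$, so only the zero solution has $\boldsymbol\lambda(\beta)=0$. This gives the first isomorphism and defines $P$. By (9), the form $(P\mathbf x)^\top\tilde{\mathbf x}$ is an inner product on $\mathbb R^n$, so $P$ is symmetric positive definite.

Now take the two solutions in (9) equal, and subtract $a\|\mathbf y(\beta)\|^2=2a\int_0^\beta(\mathbf y^\top\boldsymbol\lambda-\mathbf y^\top H\mathbf y)\,dt$:

$$\mathbf y(\beta)^\top\big(\boldsymbol\lambda(\beta)-a\mathbf y(\beta)\big)=\int_0^\beta\big(\|\boldsymbol\lambda-a\mathbf y\|^2+2a\,\mathbf y^\top H\mathbf y\big)\,dt . \tag{10}$$

If $\boldsymbol\lambda(\beta)$ is a unit eigenvector of $P$ with eigenvalue $\mu$, the left-hand side is $\mu(1-a\mu)$. For positive semidefinite $H$, the integrand is continuous and non-negative, and it equals $\|\boldsymbol\lambda(0)\|^2>0$ at $t=0$. Thus $\mu<1/a$.

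Finally, $(\mathbf y,\boldsymbol\lambda)\in V_2$ if and only if the pair $\big(-a^{-1}\boldsymbol\lambda(T-t),\ a\,\mathbf y(T-t)\big)$ belongs to the space $V_1$ formed with $A^\top$ and $T-\beta$ in place of $A$ and $\beta$. This replacement leaves $H$ unchanged. If $\tilde P$ is the corresponding matrix, all claims about $V_2$ follow with $Q=a^2\tilde P$. □

Identity (10), like its variant (16) below, is a special case of Kwok's energy identity [11, (8)]. The symmetry of $P$ is what makes this one case sufficient for all $p,q\ge0$.

### 2.2 Convergence Rate and Optimal Parameters

For $p,q\ge0$, define

$$\rho_1=\max\Big\{q,\ \frac{1-aq}{a+p}\Big\},\qquad \rho_2=\max\Big\{p,\ \frac{a-p}{1+aq}\Big\},\qquad \rho=\rho_1\rho_2 . \tag{11}$$

This is the contraction factor that is minimized in the proof of [11, Theorem 3].

**Theorem 1** (Kwok). *Let $H$ be positive semidefinite and $p,q\ge0$.*

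(a) *The two-subdomain method (4)–(7) is well defined, and for $k\ge2$,*

$$\|\mathbf g^k\|\le\rho\,\|\mathbf g^{k-2}\|,\qquad \|\mathbf h^k\|\le\rho\,\|\mathbf h^{k-2}\|. \tag{12}$$

*If $\rho<1$, it converges for every initial guess.*

(b) *The minimum of $\rho$ over $p,q\ge0$ is $3-2\sqrt2$, and it is attained only at*

$$p=(\sqrt2-1)\sqrt{\alpha_1},\qquad q=\frac{\sqrt2-1}{\sqrt{\alpha_1}}. \tag{13}$$

*Proof.* (a) By Lemma 1, the Robin conditions in (5) and (6) read

$$(I+pP)\boldsymbol\lambda_1^k(\beta)=\mathbf h^{k-1},\qquad (I+qQ)\,\mathbf y_2^k(\beta)=\mathbf g^{k-1}.$$

Both matrices are invertible. The subdomain errors therefore exist, are unique, and are fixed linear functions of $\mathbf h^{k-1}$ and $\mathbf g^{k-1}$. In particular, they tend to zero uniformly when the traces tend to zero. The update (7) becomes

$$\mathbf g^k=\varphi(P)\,\mathbf h^{k-1},\quad \mathbf h^k=-\psi(Q)\,\mathbf g^{k-1},\qquad \varphi(x)=\frac{x-q}{1+px},\quad \psi(x)=\frac{x-p}{1+qx}. \tag{14}$$

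Since $\varphi$ and $\psi$ are increasing on $[0,\infty)$,

$$\max_{[0,1/a]}|\varphi|=\max\{-\varphi(0),\varphi(1/a)\}=\rho_1,\qquad \max_{[0,a]}|\psi|=\max\{-\psi(0),\psi(a)\}=\rho_2 .$$

The matrices $P$ and $Q$ are symmetric with eigenvalues in these intervals, so $\|\varphi(P)\|\le\rho_1$ and $\|\psi(Q)\|\le\rho_2$. This proves (a).

(b) The definition (11) gives

$$1\le aq+\rho_1(a+p)\le 2a\rho_1+\rho,\qquad 1\le \frac{p+\rho_2(1+aq)}{a}\le \frac{2\rho_2}{a}+\rho . \tag{15}$$

The numbers $a\rho_1$ and $\rho_2/a$ have product $\rho$, so one of them is at most $\sqrt\rho$. Hence $1\le2\sqrt\rho+\rho$, that is,

$$\sqrt\rho\ \ge\ \theta:=\sqrt2-1 .$$

If equality holds, then $a\rho_1=\rho_2/a=\theta$ and all inequalities in (15) are equalities. This forces $q=\rho_1$ and $p=\rho_2$, which is (13). Conversely, since $(1-\theta)/(1+\theta)=\theta$, the values (13) give $\rho=\theta^2=3-2\sqrt2$. □

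*Remark.* The statement of [11, Theorem 3] refers to the factor before its auxiliary parameters are eliminated. In that form it is the product of

$$\frac{q+r}{1-pr}=\frac{1-qs}{p+s}\qquad\text{and}\qquad \frac{p+\hat s}{1-q\hat s}=\frac{1-p\hat r}{q+\hat r},$$

where $r,\hat r\in[0,1/a]$, $s,\hat s\in[0,a]$ and the denominators are positive. By monotonicity, these two numbers are at least $\rho_1$ and $\rho_2$. For the parameters (13), equality holds at $r=\hat s=0$, $s=1/\hat r=a$. Part (b) therefore gives that form of the statement as well.

## 3 Further Convergence Results

The two results of this section are not needed for Theorem 1. They show that the interface matrices also yield the rest of the analysis in [11, Section 2].

*Range of Convergent Parameters.* In [11, Theorem 2], convergence is stated without proof for $p,q\ge0$ with $pq<1$, where $H$ must be positive definite if $p=q=0$. We obtain slightly more.

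**Theorem 2.** *If $H$ is positive semidefinite, $p,q\ge0$ and $pq\le1$, then the two-subdomain method (4)–(7) converges for every initial guess.*

*Proof.* By (14), it suffices to show that $\|\varphi(P)\|\,\|\psi(Q)\|<1$. For suitable eigenvalues $\mu$ of $P$ and $\nu$ of $Q$, this product equals $|X|/Y$, where $X=(\mu-q)(\nu-p)$ and $Y=(1+p\mu)(1+q\nu)$. Now

$$Y+X=(1+pq)(1+\mu\nu),\qquad Y-X=(1-pq)(1-\mu\nu)+2(p\mu+q\nu).$$

Both are positive, because $\mu>0$, $\nu\ge0$, $\mu\nu<1$, and either $pq<1$ or $p>0$. □

*Kwok's General Criterion.* The proof in [11] passes through a criterion [11, Theorem 1] that assumes four matrices to be positive definite. For $a>0$, it is enough that two of them are semidefinite.

**Theorem 3.** *Let $A$ be any real $n\times n$ matrix, let $p,q\in\mathbb R$, and consider errors satisfying (4)–(7) with zero data. Let $r,s,\hat r,\hat s\ge0$ be such that $(a^2-s^2)I+2sH$ and $(1-a^2\hat r^2)I+2\hat rH$ are positive semidefinite. Suppose there are $c_1,c_2,\hat c_1,\hat c_2>0$ such that, at $t=\beta$ and for all $k\ge1$,*

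$$(\boldsymbol\lambda_1^k-s\mathbf y_1^k)^\top(\mathbf y_1^k+r\boldsymbol\lambda_1^k)=c_1\|\boldsymbol\lambda_1^k+p\mathbf y_1^k\|^2-c_2\|\mathbf y_1^k-q\boldsymbol\lambda_1^k\|^2,$$

$$(\boldsymbol\lambda_2^k-\hat s\mathbf y_2^k)^\top(\mathbf y_2^k+\hat r\boldsymbol\lambda_2^k)=\hat c_1\|\boldsymbol\lambda_2^k+p\mathbf y_2^k\|^2-\hat c_2\|\mathbf y_2^k-q\boldsymbol\lambda_2^k\|^2 .$$

*Then (12) holds with $\rho$ replaced by $\kappa=\sqrt{c_1\hat c_2/(c_2\hat c_1)}$, and the method converges if $\kappa<1$.*

*Proof.* Subtracting $s\|\mathbf y(\beta)\|^2$ instead of $a\|\mathbf y(\beta)\|^2$ turns (10) into

$$\mathbf y(\beta)^\top\big(\boldsymbol\lambda(\beta)-s\mathbf y(\beta)\big)=\int_0^\beta\Big(\|\boldsymbol\lambda-s\mathbf y\|^2+\mathbf y^\top\big[(a^2-s^2)I+2sH\big]\mathbf y\Big)\,dt . \tag{16}$$

As in Lemma 1, the eigenvalues of $sP$ are then less than $1$. The same argument for $\tilde P$, with $a^2\hat r$ in place of $s$, shows this for $\hat rQ$. Hence $M=(I-sP)(P+rI)$ and $N=(I-\hat rQ)(Q+\hat sI)$ are positive definite. By Lemma 1 and (5)–(7), the two assumed identities become

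$$c_1\|\mathbf h^{k-1}\|^2-c_2\|\mathbf g^k\|^2=\boldsymbol\lambda_1^k(\beta)^\top M\boldsymbol\lambda_1^k(\beta)\ge0,$$

$$\hat c_2\|\mathbf g^{k-1}\|^2-\hat c_1\|\mathbf h^k\|^2=\mathbf y_2^k(\beta)^\top N\,\mathbf y_2^k(\beta)\ge0 .$$

These give the two-step estimates. If $\kappa<1$, the left-hand sides tend to zero. So do $\boldsymbol\lambda_1^k(\beta)$ and $\mathbf y_2^k(\beta)$, and the isomorphisms of Lemma 1 give convergence. □

*Remark.* Theorems 1 and 2 of [11] also make sense in the degenerate case $a=0$. There, the construction of $P$ and identity (16) are unchanged, while $\boldsymbol\lambda\equiv0$ on $V_2$, so that $\mathbf y(\beta)$ determines the solution and $Q=0$. The proof of Theorem 2 applies with $\nu=0$. The proof of Theorem 3 applies when $\hat s>0$, which follows from the assumption in [11] that $(a^2-\hat s^2)I+2\hat sH$ is positive definite.

## 4 An Explicit Example

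We close with an example showing that (11) cannot be improved. Let $a>0$, $n=1$ and $A=0$. Then $V_1$ is spanned by $(a^{-1}\sinh at,\ \cosh at)$, so

$$P=a^{-1}\tanh(a\beta),\qquad Q=a\tanh\big(a(T-\beta)\big).$$

By (14), two iterations multiply each trace by exactly $-\varphi(P)\psi(Q)$. As the lengths $\beta$ and $T-\beta$ vary, the pair $(P,Q)$ fills the rectangle $(0,1/a)\times(0,a)$. The supremum of $|\varphi(P)\psi(Q)|$ is therefore $\rho_1\rho_2$.

Thus, for all $p,q\ge0$, the number $\rho$ in (11) is the exact worst-case two-step convergence factor over all $A$ with positive semidefinite $H$ and all $0<\beta<T$. The parameters (13) minimize this worst case. Since $\rho\ge pq$, the example also shows that the method diverges for some problem whenever $pq>1$, so the condition $pq\le1$ in Theorem 2 cannot be relaxed.
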